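\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tA}{{\widetilde A}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{\bf Centering at the Unseen: A Short Proof of the Error Bound for Offline Reinforcement Learning with Hidden Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offline reinforcement learning often relies on records in which the logged action is a noisy version of the action taken. For this setting, Bian, Zhou and Cui (2026) introduced the LURE estimator of a policy's value, with an error bound from which its multiple robustness and asymptotic normality follow. We give a short, self-contained proof of that bound. Once each measurement is centered at its fitted mean under the hidden action, LURE is exactly the usual doubly robust estimator plus products of conditionally independent residuals. One conditional expectation then gives the entire bias, in place of a fourteen-term perturbation analysis. The same identity yields the influence function, and a short geometric argument yields identification. The printed bound omits two conditions used in its original proof, consistency and weak serial dependence. We prove a bound that needs neither, recover the original under weakened forms of both, and show by example that neither can simply be deleted.
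\end{abstract}

\section{Introduction}\label{sec:intro}

Reinforcement learning \citep[RL;][]{sutton} studies decisions whose consequences unfold over time. Where experiments are costly, as in medicine, a new policy must first be assessed on data collected under an old one. This task is off-policy evaluation (OPE). It can be approached by fitting a $Q$-function \citep{ernst}, by reweighting observed rewards \citep{liu}, or by combining the two in a doubly robust estimator \citep{jiang,tang,kallus}. The last approach has a very short analysis, because its bias is the mean product of a density-ratio error and a Bellman residual \citep{tang}.

All of these methods need to know which action was taken. A discrete variable that is never recorded can nevertheless be studied through three conditionally independent measurements of it \citep{kruskal,hu,allman}. For a hidden treatment, \citet{zhou} turned such measurements into unbiased substitutes for the treatment indicator and obtained multiply robust estimators. \citet{egami} and \citet{guo} carried the construction to broad classes of targets with independent observations. In particular, Proposition~3.1 of \citet{egami} shows that a suitable polynomial in the fitted substitutes has only second- and third-order bias.

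\citet{bzc}, henceforth BZC, brought this approach to infinite-horizon OPE, with the logged action, the reward and the next state as the three measurements. The main result on their estimator, LURE, is an error bound (their Theorem~3), on which their robustness and inference results rest. We know of no proof of it other than theirs. The purpose of this paper is to give a simpler one.

\textbf{\textit{Challenges and contributions}}. LURE depends on five nuisance functions, and three of them appear in denominators. BZC perturb the estimator around the true nuisance functions. This produces fourteen terms: six linear ones, which are shown to cancel or to be of second order, and eight more, which are bounded one at a time.

We do not perturb the estimator. Although the true action $A$ is unavailable to the analyst, it is available in a proof. We write the sum over $a\in\{0,1\}$ in LURE as a sum over $a\in\{A,1-A\}$, and center each measurement at its \emph{fitted} mean under $A$. For every transition and arbitrary nuisance estimates, the LURE correction becomes
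\begin{equation}\label{eq:preview}
\wh\xi=\wh\omega(S,A)\{R+\gamma\wh V^\pi(S')-\wh Q^\pi(S,A)\}+U.
\end{equation}
The first term is the ordinary doubly robust correction, as if $A$ had been recorded. The term $U$ consists of products of at least two conditionally independent residuals, so its conditional mean consists of products of nuisance errors. Together with the known bias of the first term, this is the whole bias calculation. At the true nuisance functions $U$ is orthogonal to every score, so \eqref{eq:preview} also gives the influence function.

One point about the statement must be made at the outset. Read literally, Theorem~3 of BZC is false. Its proof, in their Lemma~4, assumes that the nuisance estimates converge and treats transitions as independent, but neither condition appears in the theorem. Section~\ref{sec:examples} gives a counterexample for each omission. We prove a bound with one explicit extra term under the printed assumptions. We then show that this term is negligible under weaker versions of the two conditions, which gives the original conclusion in full. For asymptotic normality, no mixing is needed if the trajectory length is at most of the order of the number of trajectories.

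Several ingredients are borrowed. The estimator, the treatment of label errors and the use of a martingale central limit theorem come from BZC. The idea that multiplying independent proxy weights multiplies their errors underlies \citet{zhou} and \citet{egami}, and \eqref{eq:preview} is a decomposition in the spirit of \citet{hoeffding}. Our identification argument uses the classical geometry of the independence surface \citep{fienberg}; see \citet{kanamori} for the recovery of mixture components as affine combinations that satisfy independence. Our contribution is the exact reduction \eqref{eq:preview}, the short proofs built on it, and the corrected hypotheses.

\textbf{\textit{Organization}}. Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:hidden} and~\ref{sec:est} describe the model and the estimator. Section~\ref{sec:theory} states the error bound and its consequences, Section~\ref{sec:examples} gives the counterexamples, and Section~\ref{sec:disc} concludes. Theorems are numbered as in BZC. The Appendix contains the proofs, which use no result of that paper.

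\section{Preliminaries}\label{sec:prelim}

Consider a time-homogeneous Markov decision process with states $S_t$, actions $A_t\in\{0,1\}$ and bounded rewards $R_t$. Given $(S_t,A_t)=(s,a)$, the reward has law $h(\cdot\mid s,a)$ and the next state has law $q(\cdot\mid s,a)$. Write $\mathcal Mf(s,a)=\int f(s')\,q(ds'\mid s,a)$. For a target policy $\pi$, a discount factor $\gamma\in[0,1)$ and a known initial law $p_e$, put
\[
Q^\pi(s,a)=\E^\pi\Big[\sum_{t\ge1}\gamma^{t-1}R_t\,\Big|\,S_1=s,A_1=a\Big],\qquad
V^\pi(s)=\sum_a\pi(a\mid s)Q^\pi(s,a).
\]
The estimand is $V(\pi)=\E_{p_e}V^\pi(S)$. Let $p^*=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}p_t^\pi$, where $p_t^\pi$ is the law of $(S_t,A_t)$ under $\pi$ started from $p_e$.

The data are $N$ independent, identically distributed trajectories of $T$ transitions each, generated by a behavior policy $b(a\mid s)$. Set $n=NT$. Let $P$ be the law of a transition at a uniformly chosen time, $p^b$ its state--action marginal, and $\omega=dp^*/dp^b$. Limits are taken as $n\to\infty$ with $P$ fixed, as is the case when the chain is stationary or $T$ is fixed. Section~\ref{sec:transient} covers long trajectories started out of equilibrium.

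\section{RL with a Hidden Action}\label{sec:hidden}

In place of $A_t$, the data record a binary surrogate $\tA_t$. Given $(S_t,A_t)$ and the past, the law of $(\tA_t,R_t,S_{t+1})$ depends on $(S_t,A_t)$ alone. From a transition $(S,A,\tA,R,S')\sim P$ we observe $O=(S,\tA,R,S')$.

\begin{assumption}\label{as:id}
\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item (Coverage) $p^*\ll p^b$.
\item (Relevance) For almost every $s$, none of $\tA$, $R$, $S'$ is independent of $A$ given $S=s$.
\item (Conditional independence) $\tA$, $R$, $S'$ are mutually independent given $(S,A)$.
\item (Surrogate) $\Pr(\tA=1\mid S=s,A=1)>\Pr(\tA=1\mid S=s,A=0)$ for every $s$.
\end{enumerate}
\end{assumption}

This is Assumption~3.1 of BZC, with relevance read state by state as their identification argument requires. Relevance implies $0<b(1\mid s)<1$ for almost every $s$.

\begin{theorem}[Identification]\label{thm:id}
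Under Assumption~\ref{as:id}, the law of $O$ determines $V(\pi)$.
\end{theorem}

Fix a known bounded function $l$ of the state. For $X\in\{\tA,R,l(S')\}$, define
\[
\theta_X(s,a)=\E(X\mid S=s,A=a),\qquad
\beta_a^X=\frac{X-\theta_X(S,1-a)}{\theta_X(S,a)-\theta_X(S,1-a)}.
\]
We abbreviate $l(S')$ to $S'$ in indices. Let $M=\mathcal MV^\pi$, so that $Q^\pi=\theta_R+\gamma M$, and put
\begin{equation}\label{eq:xi}
\xi=\sum_{a}\omega(S,a)\,\beta_a^{\tA}\Big[\beta_a^{S'}\{R-\theta_R(S,a)\}+\gamma\beta_a^R\{V^\pi(S')-M(S,a)\}\Big].
\end{equation}
The weights $g_a$ and $g_a'$ of BZC are $\beta_a^\tA\beta_a^R$ and $\beta_a^\tA\beta_a^{S'}$, and their function $\varphi^\pi(O)$ equals $\xi/(1-\gamma)$. As in that paper, from here on $\xi$ is taken to be well defined and of finite variance.

\begin{theorem}[Influence function]\label{thm:if}
Under Assumption~\ref{as:id}, $\varphi^\pi=\xi/(1-\gamma)$ is an influence function for $V(\pi)$ in the observed-data model.
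\end{theorem}

\section{Estimation Procedure}\label{sec:est}

\textbf{\textit{Cross-fitting}}. Following \citet{schick} and \citet{chern}, split the trajectories into a fixed number $K\ge2$ of folds. Fold $k$ has $n_k$ transitions, where $n_k/n\to1/K$. Write $\PP_{n,k}$ for the average over that fold and $\PP_n$ for the average over all transitions.

Using the other folds, fit $\wh\omega,\wh\theta_\tA,\wh\theta_R,\wh\theta_{S'}$ and $\wh Q^\pi=\wh\theta_R+\gamma\wh M$ by any method. Set $\wh V^\pi(s)=\sum_a\pi(a\mid s)\wh Q^\pi(s,a)$, and let $\wh\xi$ be \eqref{eq:xi} evaluated at these fits. The estimate from fold $k$ is
\begin{equation}\label{eq:fold}
\wh V_k=\E_{p_e}\wh V^\pi(S)+(1-\gamma)^{-1}\PP_{n,k}\wh\xi .
\end{equation}

\textbf{\textit{Label alignment}}. The two fitted components can be matched to the two actions in two ways. In each fold, choose a labeling under which $\PP_{n,k}\wh\theta_\tA(S,1)\ge\PP_{n,k}\wh\theta_\tA(S,0)$, and let $\widetilde V_k$ be \eqref{eq:fold} under that labeling. The LURE estimator is $\wh V(\pi)=K^{-1}\sum_k\widetilde V_k$.

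In the analysis, the fitted functions and $\wh V_k$ refer to a \emph{reference labeling} determined by the training folds. Any such labeling may be used, including the population-correct one under which BZC measure nuisance errors.

\section{Theory}\label{sec:theory}

Let $\|\cdot\|$ be the $L_2(P)$ norm. Write $\delta_X=\wh\theta_X-\theta_X$, $\delta_\omega=\wh\omega-\omega$ and $e_M=\mathcal M\wh V^\pi-\wh M$. A state--action function shown without arguments is evaluated at $(S,A)$. For $\kappa>0$, define
\begin{align*}
D_n&=\max\big\{\|f(S,a)\|:\ a\in\{0,1\},\ f\in\{\delta_\omega,\delta_\tA,\delta_R,\delta_{S'},e_M\}\big\},\\
L_n&=\max_a\|\delta_\tA(S,a)\|^\kappa,\\
J_n&=\E\Big[\big(|\delta_\tA|+|\delta_{S'}|+|\delta_\omega|\big)|\delta_R|
+\big(|\delta_\tA|+|\delta_R|+|\delta_\omega|\big)|e_M|+|\delta_\tA\delta_{S'}|\Big].
\end{align*}
Norms and expectations hold the fits fixed, and all error measures are maximized over folds. The remainder $I_n$ of BZC takes the same seven products at $(S,a)$, adds three nonnegative cubic terms, and sums their expectations over $a$. Hence $J_n\le I_n$.

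\begin{assumption}[Regularity]\label{as:reg}
(i) The fitted functions are uniformly bounded. (ii) For some $c>0$, all $s$ and all $X\in\{\tA,R,S'\}$, both $|\theta_X(s,1)-\theta_X(s,0)|$ and $|\wh\theta_X(s,1)-\wh\theta_X(s,0)|$ are at least $c$.
\end{assumption}

This is Assumption~5.1 of BZC. The next assumption replaces the conditions left implicit in their proof. We measure serial dependence under the behavior policy by
\[
\lambda_j=\sup_{t\ge1}\ \sup_{|f|\le1}\big|\Cov\{f(S_t,A_t),f(S_{t+j},A_{t+j})\}\big|\le1,\qquad j\ge0.
\]

\begin{assumption}[Consistency and sampling]\label{as:samp}
(i) $D_n=o_p(1)$. (ii) Either $\sum_j\lambda_j<\infty$ or $TD_n^2=o_p(1)$. (iii) Under $P$, the law of $S'$ is absolutely continuous with respect to that of $S$.
\end{assumption}

Part (ii) holds for independent transitions, and follows from (i) when $T$ is bounded. It also holds under geometric ergodicity. Indeed, if the $j$-step law from $(s,a)$ is within $F(s,a)\rho^j$ of equilibrium in total variation, with $\rho<1$ and $\sup_t\E F(S_t,A_t)<\infty$, then $\lambda_j=O(\rho^j)$. Part (iii) is automatic for a stationary chain. We use it only to prove $\|\wh\xi-\xi\|=o_p(1)$, a step that BZC assert without detail.

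\begin{theorem}[Error bound]\label{thm:error}
Let $H_n^2=\|\wh\xi-\xi\|^2+\sum_{j=0}^{T-1}\min(D_n^2,\lambda_j)$. Under Assumptions~\ref{as:id} and~\ref{as:reg}, for every $\kappa>0$,
\begin{equation}\label{eq:general}
\wh V(\pi)-V(\pi)=\PP_n\varphi^\pi+O_p\big(L_n+J_n+n^{-1/2}H_n\big)+o_p(n^{-1/2}).
\end{equation}
If Assumption~\ref{as:samp} also holds, then $H_n=o_p(1)$. In particular,
\begin{equation}\label{eq:main}
\wh V(\pi)-V(\pi)=\PP_n\varphi^\pi+O_p(L_n+I_n)+o_p(n^{-1/2}).
\end{equation}
\end{theorem}

Equation~\eqref{eq:main} is the bound of BZC. Each product in $J_n$ involves one action only, so consistency can be checked one action at a time.

\begin{corollary}[Multiple robustness]\label{cor:mr}
Let Assumptions~\ref{as:id} and~\ref{as:reg} hold, and let $N\to\infty$ or $\lambda_j\to0$. Suppose that the reference labeling is selected with probability tending to one. Then $\wh V(\pi)\to V(\pi)$ in probability if, for each $a$, one of the sets
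\[
\{\delta_\tA,\delta_R,e_M\},\quad\{\delta_{S'},\delta_R,e_M\},\quad\{\delta_\omega,\delta_\tA,\delta_R\},\quad\{\delta_\omega,\delta_\tA,\delta_{S'},e_M\}
\]
has $\|f(S,a)\|=o_p(1)$ for all of its members $f$.
\end{corollary}

\textbf{\textit{Asymptotic normality}}. The rate condition $\alpha_{\min}>1/4$ of BZC says that $D_n=O_p(n^{-\alpha})$ for some $\alpha>1/4$. Slightly less suffices, and their separate condition on $L_n$ is redundant.

\begin{theorem}[Asymptotic normality]\label{thm:clt}
Let Assumptions~\ref{as:id}, \ref{as:reg} and~\ref{as:samp}(iii) hold, with $D_n=o_p(n^{-1/4})$. If $T=O(N)$ or $\sum_j\lambda_j<\infty$, then
\[
\sqrt n\,\{\wh V(\pi)-V(\pi)\}\xrightarrow{d}\mathcal N(0,\sigma_\pi^2),\qquad\sigma_\pi^2=\Var(\varphi^\pi).
\]
\end{theorem}

The case $T=O(N)$ is useful because a state containing a fixed patient characteristic does not mix at all. For standard errors, put $\wh\varphi^\pi=\E_{p_e}\wh V^\pi(S)+\wh\xi/(1-\gamma)-\wh V(\pi)$, using the selected labeling in each fold.

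\begin{prop}[Variance estimation]\label{prop:var}
In the setting of Theorem~\ref{thm:clt}, $\PP_n(\wh\varphi^\pi)^2\to\sigma_\pi^2$ in probability.
\end{prop}

\section{Counterexamples}\label{sec:examples}

Both examples satisfy Assumptions~\ref{as:id} and~\ref{as:reg} and have $L_n=I_n=0$, yet violate \eqref{eq:main}. They use two equal folds, any $\gamma\in(0,1)$, and nonrandom fits, which those assumptions allow.

\subsection{An Inconsistent Density Ratio}

Let the state be binary and initially uniform, both in the data and under $p_e$. Let $b$ and $\pi$ toss a fair coin. Take $\tA=S'=A$, $l(s)=s$ and $R=A+\zeta$, where $\zeta$ is an independent fair sign. Then $\omega=1$, $V^\pi$ is constant and $\xi=\zeta$.

Set $\wh\omega=2$ and let the other fits be exact. Then $\wh V(\pi)-V(\pi)-\PP_n\varphi^\pi=\PP_n\zeta/(1-\gamma)$, which is not $o_p(n^{-1/2})$, even for $T=1$. So consistency cannot be omitted.

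\subsection{An Ergodic Chain That Does Not Mix}

Append to this state an independent coordinate $W$, initially uniform on $[0,1)$, with $W'=W+\sqrt2\pmod 1$. The chain is stationary. It is ergodic, being the product of a mixing process and an irrational rotation. We still have $\omega=1$ and $\xi=\zeta$.

Let $N=2$ and $T\to\infty$. Choose an integer $j_n\ge1$ with $j_n\sqrt2$ within $T^{-2}$ of an integer, and let $f_n(w)=\cos(2\pi j_nw)$. Set $\wh M=M+n^{-1/3}f_n(W)$, and fit $\omega$ and each $\theta_X$ exactly. Then $\E_{p_e}\wh V^\pi(S)=V(\pi)$ and
\[
e_M=n^{-1/3}\{\gamma f_n(W')-f_n(W)\},\qquad\wh\xi=\zeta+\gamma\{1+(2A-1)\zeta\}e_M .
\]
In particular $D_n=O(n^{-1/3})$. Along trajectory $i$, $f_n(W_{i,t})=f_n(W_{i,1})+O(1/T)$ uniformly in $t\le T+1$. Therefore
\[
n^{1/3}\{\wh V(\pi)-V(\pi)\}=-\frac\gamma2\{f_n(W_{1,1})+f_n(W_{2,1})\}+o_p(1).
\]
The leading term has a nondegenerate law that does not depend on $n$. So stationarity and ergodicity do not suffice for \eqref{eq:main} or for asymptotic normality. Deleting the factor $n^{-1/3}$ shows that they do not suffice for multiple robustness either.

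\section{Discussion}\label{sec:disc}

LURE differs from the doubly robust estimator with recorded actions only by interactions among three conditionally independent measurements. This fact accounts for its influence function, its second-order bias and its four robustness conditions. Like the theory in BZC, our results take the accuracy of the nuisance fits as given. We do not establish convergence rates for their expectation--maximization algorithm.

\begin{thebibliography}{99}\small

\bibitem[Allman et al.(2009)]{allman} Allman, E.~S., Matias, C., and Rhodes, J.~A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37:3099--3132.

\bibitem[Bian et al.(2026)]{bzc} Bian, Z., Zhou, Y., and Cui, Y. (2026). Learning from the unseen: Offline reinforcement learning with hidden actions. arXiv:2607.25241.

\bibitem[Chernozhukov et al.(2018)]{chern} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 21:C1--C68.

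\bibitem[Egami and Shin(2026)]{egami} Egami, N. and Shin, S. (2026). Debiased inference for AI-generated data without gold-standard labels: Identification via multiple imperfect measurements. arXiv:2608.18294.

\bibitem[Ernst et al.(2005)]{ernst} Ernst, D., Geurts, P., and Wehenkel, L. (2005). Tree-based batch mode reinforcement learning. \emph{Journal of Machine Learning Research}, 6:503--556.

\bibitem[Fienberg and Gilbert(1970)]{fienberg} Fienberg, S.~E. and Gilbert, J.~P. (1970). The geometry of a two by two contingency table. \emph{Journal of the American Statistical Association}, 65:694--701.

\bibitem[Guo et al.(2026)]{guo} Guo, H., Ghassami, A., Shpitser, I., and Ogburn, E.~L. (2026). Functional estimation under proxy-based full-law identification. arXiv:2609.15899.

\bibitem[Hoeffding(1948)]{hoeffding} Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19:293--325.

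\bibitem[Hu(2008)]{hu} Hu, Y. (2008). Identification and estimation of nonlinear models with misclassification error using instrumental variables: A general solution. \emph{Journal of Econometrics}, 144:27--61.

\bibitem[Jiang and Li(2016)]{jiang} Jiang, N. and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. In \emph{International Conference on Machine Learning}, 652--661.

\bibitem[Kallus and Uehara(2022)]{kallus} Kallus, N. and Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Operations Research}, 70:3282--3302.

\bibitem[Kanamori et al.(2026)]{kanamori} Kanamori, T., Hirose, Y., and Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.

\bibitem[Kruskal(1977)]{kruskal} Kruskal, J.~B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. \emph{Linear Algebra and its Applications}, 18:95--138.

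\bibitem[Liu et al.(2018)]{liu} Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. In \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[McLeish(1974)]{mcleish} McLeish, D.~L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability}, 2:620--628.

\bibitem[Schick(1986)]{schick} Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Annals of Statistics}, 14:1139--1151.

\bibitem[Sutton and Barto(2018)]{sutton} Sutton, R.~S. and Barto, A.~G. (2018). \emph{Reinforcement Learning: An Introduction}. MIT Press, 2nd edition.

\bibitem[Tang et al.(2020)]{tang} Tang, Z., Feng, Y., Li, L., Zhou, D., and Liu, Q. (2020). Doubly robust bias reduction in infinite horizon off-policy estimation. In \emph{International Conference on Learning Representations}. arXiv:1910.07186.

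\bibitem[Zhou and Tchetgen Tchetgen(2024)]{zhou} Zhou, Y. and Tchetgen Tchetgen, E. (2024). Causal inference with a hidden treatment. arXiv:2405.09080.

\end{thebibliography}

\appendix

\section{Auxiliary Results and Proofs}

\subsection{Lemmas}

Constants implied by $\lesssim$ depend only on $\gamma$, $c$ and the bounds on $R$, $l$ and the fits. Define the residuals at the hidden action,
\[
\varepsilon_X=X-\wh\theta_X(S,A)\quad\text{for }X\in\{\tA,R,l(S')\},\qquad
\varepsilon_M=\wh V^\pi(S')-\wh M(S,A).
\]
Given $(S,A)$, their means are $-\delta_X$ and $e_M$. By Assumption~\ref{as:id}(iii), each of the triples
\begin{equation}\label{eq:triples}
(\varepsilon_\tA,\varepsilon_R,\varepsilon_{S'}),\qquad(\varepsilon_\tA,\varepsilon_R,\varepsilon_M)
\end{equation}
has independent entries given $(S,A)$.

\begin{lemma}[Centering]\label{lem:center}
We have $\wh\xi=\wh\omega\,(\varepsilon_R+\gamma\varepsilon_M)+U$, where $U$ is a linear combination of products of two or three distinct entries of a triple in \eqref{eq:triples}. The coefficients are functions of $(S,A)$, and are uniformly bounded under Assumption~\ref{as:reg}.
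\end{lemma}

\begin{proof}
Let $\Delta_X=\wh\theta_X(S,A)-\wh\theta_X(S,1-A)$, define $\Delta_M$ from $\wh M$ in the same way, and put $u_X=\varepsilon_X/\Delta_X$. Then $\wh\beta^X_A=1+u_X$ and $\wh\beta^X_{1-A}=-u_X$. The summands $a=A$ and $a=1-A$ of $\wh\xi$ are therefore
\begin{gather*}
\wh\omega(S,A)\,(1+u_\tA)\big[(1+u_{S'})\varepsilon_R+\gamma(1+u_R)\varepsilon_M\big],\\
\wh\omega(S,1-A)\,u_\tA\big[u_{S'}(\varepsilon_R+\Delta_R)+\gamma u_R(\varepsilon_M+\Delta_M)\big].
\end{gather*}
The only terms with fewer than two residuals are $\wh\omega\varepsilon_R$ and $\gamma\wh\omega\varepsilon_M$.
\end{proof}

The lemma applies in particular to the true nuisance functions. All residuals are then conditionally centered, so
\begin{equation}\label{eq:centered}
\E(\xi\mid S,A)=0.
\end{equation}
The next two lemmas are standard facts about Markov decision processes and Markov chains, included for completeness.

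\begin{lemma}[Telescoping]\label{lem:tele}
For bounded $\wh Q^\pi$, let $B=\theta_R+\gamma\mathcal M\wh V^\pi-\wh Q^\pi=\gamma e_M-\delta_R$. Then
\[
(Q^\pi-\wh Q^\pi)(s,a)=\E^\pi\Big[\sum_{t\ge1}\gamma^{t-1}B(S_t,A_t)\,\Big|\,S_1=s,A_1=a\Big],
\]
and $(1-\gamma)\{V(\pi)-\E_{p_e}\wh V^\pi(S)\}=\int B\,dp^*=\E(\omega B)$.
\end{lemma}

\begin{proof}
Under $\pi$, $B(S_t,A_t)$ is the conditional mean of $R_t+\gamma\wh Q^\pi(S_{t+1},A_{t+1})-\wh Q^\pi(S_t,A_t)$. Multiply by $\gamma^{t-1}$ and sum to get the first identity. Integrate it against $p_1^\pi$ to get the second.
\end{proof}

\begin{lemma}[Variance]\label{lem:var}
Let $f\in L_2(P)$, and suppose that $\bar f=\E(f\mid S,A)$ satisfies $|\bar f|\le C$. Then
\[
n_k\Var(\PP_{n,k}f)\le2\|f\|^2+4\sum_{j=0}^{T-1}\min\big(\|\bar f\|^2,C^2\lambda_j\big).
\]
\end{lemma}

\begin{proof}
The left side is $T^{-1}\Var(\sum_tf_t)$, where $f_t$ is the value of $f$ at time $t$ on one trajectory. Write $f_t=(f_t-\bar f_t)+\bar f_t$. The first parts are martingale differences, so their sum has variance at most $T\|f\|^2$. For each lag $j$, $\sum_{t\le T-j}|\Cov(\bar f_t,\bar f_{t+j})|$ is at most $T\|\bar f\|^2$ by Cauchy--Schwarz, and at most $TC^2\lambda_j$ by definition. Now use $\Var(Y+Z)\le2\Var Y+2\Var Z$.
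\end{proof}

The last lemma is needed because $D_n$ controls the Bellman residual of $\wh Q^\pi$ rather than its distance from $Q^\pi$.

\begin{lemma}[Continuity]\label{lem:cont}
Under Assumptions~\ref{as:id}, \ref{as:reg} and~\ref{as:samp}(i), (iii), $\xi$ is bounded and $\|\wh\xi-\xi\|=o_p(1)$.
\end{lemma}

\begin{proof}
By the subsequence criterion, we may take the fits to be nonrandom with $D_n\to0$. Since $0<b<1$, Assumption~\ref{as:samp}(iii) makes the laws of $(S,a)$ and $(S',a)$ absolutely continuous with respect to $p^b$. By induction, the same holds for every $(S_t,A_t)$ when $(S_1,A_1)\sim p^b$ and later actions follow $\pi$. Now $B$ is uniformly bounded and tends to zero in $p^b$-measure. Lemma~\ref{lem:tele} and dominated convergence give
\[
\E|\wh Q^\pi-Q^\pi|\le\sum_{t\ge1}\gamma^{t-1}\E^\pi|B(S_t,A_t)|\to0.
\]
Thus $\wh V^\pi(S')$ and $\gamma\wh M(S,a)=(\wh Q^\pi-\wh\theta_R)(S,a)$ converge in $P$-probability to their true values, as do the other fitted quantities in \eqref{eq:xi}. Hence $\wh\xi\to\xi$ in $P$-probability. Both claims follow because $\wh\xi$ is uniformly bounded.
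\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}

\begin{proof}
Fix a state $s$ at which relevance holds. Write $h_a=h(\cdot\mid s,a)$ and $q_a=q(\cdot\mid s,a)$, so that $h_0\ne h_1$ and $q_0\ne q_1$. Consider the line of signed measures
\[
\nu_x=(1-x)\,h_0\otimes q_0+x\,h_1\otimes q_1,\qquad x\in\mathbb R.
\]
By conditional independence, the law of $(R,S')$ given $S=s$ and $\tA=j$ is $\nu_{x_j}$, where $x_j=\Pr(A=1\mid S=s,\tA=j)$. Assumption~\ref{as:id}(iv) makes $A$ and $\tA$ positively correlated given $S=s$, so $x_0<x_1$. These two observed laws therefore determine the line and its orientation.

The difference between $\nu_x$ and the product of its marginals is
\[
x(1-x)\,(h_1-h_0)\otimes(q_1-q_0).
\]
So the line contains exactly two product measures: first $h_0\otimes q_0$, then $h_1\otimes q_1$. This determines $h$ and $q$ at $P$-almost every state. By coverage, $p^*$ puts no mass on the remaining states, so $V(\pi)$ is determined.
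\end{proof}

\subsection{Proof of Theorem \ref{thm:if}}

\begin{proof}
By \eqref{eq:centered}, $\E\xi=0$. Apply Lemma~\ref{lem:center} at the true nuisance functions to get $\xi=\xi^F+U$, where $\xi^F=\omega(\varepsilon_R+\gamma\varepsilon_M)$. Given $(S,A)$ and any one of $\tA,R,S'$, each product in $U$ retains an independent centered factor, so $U$ has conditional mean zero. In particular $\xi^F=\E(\xi\mid S,A,R)+\E(\xi\mid S,A,S')$, which shows that $\xi^F$ and $U$ are square integrable.

The full-data law has four factors: the law of $(S,A)$ and the three conditional laws. Every full-data score thus has the form
\[
\psi=\psi_0(S,A)+\psi_1(S,A,\tA)+\psi_2(S,A,R)+\psi_3(S,A,S'),
\]
and is orthogonal to $U$. The observed-data score is $\E(\psi\mid O)$, and
\[
\E\{\xi\,\E(\psi\mid O)\}=\E(\xi\psi)=\E(\xi^F\psi).
\]
So $\varphi^\pi$ represents the derivative of $V(\pi)$ along every submodel on which $\xi^F/(1-\gamma)$ does.

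The latter is the full-data influence function of \citet{kallus}, and we can verify it directly. As usual, multiply the four factors by $1+\tau\psi_j$, with each $\psi_j$ bounded and centered under its factor. Such scores are dense among all scores. Apply Lemma~\ref{lem:tele} in the perturbed process, with the unperturbed $Q^\pi$ as $\wh Q^\pi$. Its Bellman residual is exactly $\tau G$, where $G=\E\{(\varepsilon_R+\gamma\varepsilon_M)\psi\mid S,A\}$ is bounded. The law $p_t^\pi$ moves by $O(t|\tau|)$ in total variation, so $p^*_\tau\to p^*$ in total variation. Hence
\[
(1-\gamma)\frac{V_\tau(\pi)-V(\pi)}{\tau}=\int G\,dp^*_\tau\longrightarrow\E(\omega G)=\E(\xi^F\psi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:error}}

\begin{proof}
Fix a fold $k$ and condition on its training data. By Lemma~\ref{lem:center},
\[
m:=\E(\wh\xi\mid S,A)=\wh\omega B+\E(U\mid S,A).
\]
By \eqref{eq:fold}, Lemma~\ref{lem:tele} and $P\xi=0$,
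\begin{equation}\label{eq:split}
(1-\gamma)\{\wh V_k-V(\pi)\}=\PP_{n,k}\xi+\E(\delta_\omega B+U)+(\PP_{n,k}-P)(\wh\xi-\xi).
\end{equation}

\textbf{Step 1: Bias.} By conditional independence, $\E(U\mid S,A)$ is obtained by replacing each residual in $U$ with its conditional mean. These means are bounded, so a product of three is at most a constant times a product of two. Listing the pairs in \eqref{eq:triples} gives
\[
|\E(U\mid S,A)|\lesssim|\delta_\tA\delta_R|+|\delta_\tA\delta_{S'}|+|\delta_R\delta_{S'}|+|\delta_\tA e_M|+|\delta_Re_M|.
\]
Also $|\delta_\omega B|\le|\delta_\omega\delta_R|+|\delta_\omega e_M|$. These are the seven products in $J_n$, so $|\E(\delta_\omega B+U)|\lesssim J_n$.

\textbf{Step 2: Fluctuation.} The preceding display also gives $|m|\lesssim1$ and $\|m\|\lesssim D_n$. Apply Lemma~\ref{lem:var} to $f=\wh\xi-\xi$, for which $\bar f=m$ by \eqref{eq:centered}. By Chebyshev's inequality, the last term of \eqref{eq:split} is $O_p(n^{-1/2}H_n)$.

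\textbf{Step 3: Labels.} We have $\theta_\tA(s,1)-\theta_\tA(s,0)\ge c$ for all $s$. So the reference labeling can be rejected only if $Z:=c^{-1}\PP_{n,k}\sum_a|\delta_\tA(S,a)|$ is at least one. Markov's inequality gives $Z=O_p(\max_a\|\delta_\tA(S,a)\|)$. Both labelings give bounded estimates, so $|\widetilde V_k-\wh V_k|\lesssim\mathbf 1(Z\ge1)\le Z^\kappa=O_p(L_n)$.

Now average over folds. Lemma~\ref{lem:var} and \eqref{eq:centered} give $\PP_{n,k}\xi=O_p(n^{-1/2})$, so replacing the weights $1/K$ by $n_k/n$ in the leading term costs $o_p(n^{-1/2})$. This proves \eqref{eq:general}.

Under Assumption~\ref{as:samp}, the first term of $H_n^2$ is $o_p(1)$ by Lemma~\ref{lem:cont}. So is the second: it is at most $TD_n^2$, and if $\sum_j\lambda_j<\infty$ it tends to zero with $D_n$ by dominated convergence. Since $J_n\le I_n$, we obtain \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:mr}}

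\begin{proof}
With probability tending to one, $\widetilde V_k=\wh V_k$ for all $k$, so \eqref{eq:general} holds without $L_n$. Either of $N\to\infty$ and $\lambda_j\to0$ implies
\begin{equation}\label{eq:lln}
n^{-1}\sum_{j=0}^{T-1}\lambda_j\to0.
\end{equation}
Since $\|\wh\xi-\xi\|$ is bounded, $n^{-1/2}H_n\to0$. Also $\PP_n\varphi^\pi=O_p(n^{-1/2})$.

Split $J_n$ according to the value of $A$. Each of the four sets contains a factor of each of the seven products. All factors are bounded, except that $|\delta_\omega|\lesssim1+\omega$, where $\E\omega=1$. Dominated convergence gives $J_n=o_p(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clt}}

\begin{proof}
If $T=O(N)$, then $N\to\infty$ and $T=O(n^{1/2})$, so $TD_n^2=o_p(1)$. Thus Assumption~\ref{as:samp} and \eqref{eq:lln} hold in both cases. With $\kappa=2$, Cauchy--Schwarz gives $L_n+J_n\lesssim D_n^2=o_p(n^{-1/2})$. By Theorem~\ref{thm:error}, it remains to find the limit of $\sqrt n\,\PP_n\varphi^\pi$. This is trivial if $\sigma_\pi=0$.

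Otherwise we use the following case of Theorem~2.3 of \citet{mcleish}: if a martingale difference array satisfies $|Y_{n,j}|\le Cn^{-1/2}$ and $\sum_jY_{n,j}^2\to\sigma^2>0$ in probability, then $\sum_jY_{n,j}\xrightarrow{d}\mathcal N(0,\sigma^2)$. Listed one trajectory after another, the variables $\varphi^\pi(O_{i,t})$ are martingale differences for the full-data filtration by \eqref{eq:centered}. They are bounded by Lemma~\ref{lem:cont}. Lemma~\ref{lem:var} and \eqref{eq:lln} give $\PP_n(\varphi^\pi)^2\to\sigma_\pi^2$ in probability, so the theorem applies to $n^{-1/2}\varphi^\pi(O_{i,t})$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:var}}

\begin{proof}
The variable $Z$ in Step~3 is $o_p(1)$, so the reference labeling is selected with probability tending to one. On that event, Lemma~\ref{lem:tele} gives, in each fold,
\[
(1-\gamma)(\wh\varphi^\pi-\varphi^\pi)=(\wh\xi-\xi)-\E(\omega B)-(1-\gamma)\{\wh V(\pi)-V(\pi)\}.
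\]
The last two terms are $o_p(1)$, by dominated convergence and Theorem~\ref{thm:clt}. Markov's inequality and Lemma~\ref{lem:cont} give $\PP_{n,k}(\wh\xi-\xi)^2=o_p(1)$. Hence $\PP_n(\wh\varphi^\pi-\varphi^\pi)^2=o_p(1)$. Since $\PP_n(\varphi^\pi)^2\to\sigma_\pi^2$ in probability, the triangle inequality in $L_2(\PP_n)$ finishes the proof.
\end{proof}

\subsection{Extension to Initial Transients}\label{sec:transient}

BZC also mention geometrically ergodic chains started out of equilibrium. Suppose that $T\to\infty$ and that the law of $(S_t,A_t)$ converges in total variation to an invariant law $p_\infty^b$. Then $P=P_T$ converges in total variation to the stationary transition law $P_\infty$. Suppose also that $\omega=\omega_T$ is bounded by a constant $C$, as in their proofs. Passing to the limit in $p^*\le Cp_T^b$ shows that $\omega_\infty=dp^*/dp^b_\infty$ exists. Moreover,
\[
\int|\omega_T-\omega_\infty|\,dp^b_\infty=\int\omega_T\,d|p^b_\infty-p^b_T|\to0.
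\]

A uniformly bounded sequence tends to zero in $L_2(P_T)$ if and only if it does so in $L_2(P_\infty)$. So when $D_n=o_p(1)$, Lemma~\ref{lem:cont} applied under $P_\infty$ shows that both $\wh\xi$ and $\xi=\xi_T$ converge to the stationary version $\xi_\infty$. This gives $\|\wh\xi-\xi\|=o_p(1)$ without Assumption~\ref{as:samp}(iii), and shows that $\sigma_\pi^2$ converges to its stationary value.

Lemmas~\ref{lem:center}--\ref{lem:var} hold for each $T$. Elsewhere, a fixed $P$ was used only to bound $\|\xi\|$ and to dominate $\omega$, and $\omega_T\le C$ does both. The results of Section~\ref{sec:theory} therefore carry over, with the stationary value of $\sigma_\pi^2$ as the limiting variance.

\end{document}
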